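# Charging the parent: a short analysis of HCT without a metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical bandits maximize a noisy function by refining a fixed partitioning of its domain. The main theorem of Shang, Kaufmann, and Valko (2019) says that one of them, HCT, has expected cumulative regret of order $(\log n)^{1/(d+2)}n^{(d+1)/(d+2)}$, assuming smoothness only along the cells that contain a maximizer. We give a short and complete proof for the same algorithm, tuning, and assumption. We inspect each node once, at its last evaluation, and charge all of its regret to its parent. The theorem then reduces to one geometric series. No bound on the depth of the tree is needed, and the only external result is Hoeffding's lemma.

**Keywords:** hierarchical bandits, black-box optimization, regret analysis

## 1. Introduction

*Global optimization* asks for the maximum of a function that is accessible only through $n$ noisy evaluations. Some regularity is needed for this to be feasible. The zooming algorithm (Kleinberg et al., 2008), HOO (Bubeck et al., 2011), and HCT (Azar et al., 2014) were all analyzed with the help of a metric or a dissimilarity. Grill et al. (2015) proposed a weaker condition, *local smoothness with respect to the partitioning*, and a meta-algorithm, POO, that adapts to its parameters. POO needs a subroutine whose regret is controlled under this condition alone. Shang et al. (2019, Theorem 2) proved that HCT qualifies.

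Their proof follows that of Azar et al. (2014). It bounds the depth of the tree, takes a union bound over the complete tree of that depth, and treats the failing rounds and the accumulated noise separately. It then sums confidence widths over time and splits the sum at a depth. The deep part requires the Cauchy–Schwarz inequality and a long chain of estimates relating the last visits of parents and children. Li et al. (2021) extend the analysis to other resolutions and confidence widths. Their general bound keeps the noise term and the sums of widths over shallow and deep nodes, which then have to be evaluated. Jerge and Jana (2026) state the rate up to logarithmic factors for a related algorithm, under a global Lipschitz condition.

Our proof replaces this accounting with one comparison. Consider a node whose parent has resolution $w$. Over the whole run, the node causes regret at most of order $(\log n)/w$. But HCT reaches the node only after evaluating the parent about $(\log n)/w^2$ times. So *the parent can pay for its child, at a price of order $w$ per evaluation*. Parents with $w\le\eta$ thus pay $\mathcal O(n\eta)$ altogether, however many and however deep they are. The remaining parents are few, since they are near-optimal.

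Several ingredients come from earlier work. Lemma 5 is the standard optimism argument of Bubeck et al. (2011) and Azar et al. (2014), which Shang et al. (2019) carried over to the metricless setting. Taking the union bound only over played arms, and bounding the total regret of an arm from its last pull, are familiar from the analysis of zooming (Kleinberg et al., 2008; Slivkins, 2019, Chapter 4). The existing analyses of HCT also use the fact that parents consume budget, to control one factor after Cauchy–Schwarz. Our contribution is to compare the regret of the child directly with that budget (Lemma 6). We prove every ingredient below, apart from Hoeffding's lemma.

**Paper outline** Section 2 gives the setting. Section 3 recalls HCT, states the theorem, and contains the entire proof. Section 4 discusses the result. Appendix A, which the proof does not use, explains what the constant in the theorem has to depend on.

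## 2. Setting and smoothness assumption

Let $f:\mathcal X\to[0,1]$ attain its maximum $f^\star$. In round $t$, the learner picks $x_t$ and receives $r_t\triangleq f(x_t)+\varepsilon_t\in[0,1]$, where $\varepsilon_t$ has mean zero given the past and $x_t$. The *cumulative regret* and the *simple regret* of a recommendation $x(n)$ are

$$R_n\triangleq\sum_{t=1}^n\big(f^\star-f(x_t)\big),\qquad S_n\triangleq f^\star-f(x(n)).$$

### 2.1. Covering tree and near-optimal cells

The learner is given a hierarchical partitioning $\mathcal P$. This is a tree whose root is the cell $\mathcal X$ and in which each cell is split into at most $K$ children. Each node $q$ has a fixed representative point $x_q$ in its cell.

**Assumption 1 (local smoothness w.r.t. $\mathcal P$; Grill et al., 2015)** *There are a maximizer $x^\star$ and constants $\nu>0$, $\rho\in(0,1)$ such that, for every $h\ge0$, we have $f\ge f^\star-\nu\rho^h$ on the cell of depth $h$ containing $x^\star$.*

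For a node $q$ of depth $h$, we define its *resolution* and its *gap* by

$$w_q\triangleq\nu\rho^h,\qquad\Delta_q\triangleq f^\star-f(x_q).$$

**Definition 1 (near-optimality dimension w.r.t. $\mathcal P$; Shang et al., 2019)** *Let $\mathcal N_h(\epsilon)$ count the cells of depth $h$ on which $\sup f\ge f^\star-\epsilon$. For $C>1$, set*

$$d=d(\nu,C,\rho)\triangleq\inf\big\{d'\ge0:\ \mathcal N_h(3\nu\rho^h)\le C\rho^{-d'h}\text{ for all }h\ge0\big\}.$$

The infimum is finite because $\mathcal N_h\le K^h$, and it is attained by continuity. Consequently,

$$\text{at most }C\rho^{-dh}\text{ nodes }q\text{ of depth }h\text{ satisfy }\Delta_q\le3w_q.\tag{1}$$

## 3. Regret of HCT under local smoothness

### 3.1. The HCT algorithm

We use the tuning of Shang et al. (2019). Given $\delta\in(0,1)$, let

$$c\triangleq\frac{2}{\sqrt{1-\rho}},\qquad c_1\triangleq\Big(\frac{\rho}{3\nu}\Big)^{1/8},\qquad t^+\triangleq2^{\lceil\log_2t\rceil},\qquad\lambda_t\triangleq c^2\log\max\Big\{\frac{t^+}{c_1\delta},\,2\Big\}.$$

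In their notation, $\lambda_t=c^2\log(1/\widetilde\delta(t^+))$. This sequence is nondecreasing and larger than $1$.

HCT grows a finite subtree, starting from the root and its children. The root is never evaluated. Every other node $q$ stores its number of evaluations $T_q$, their average reward $\widehat\mu_q$, and a value $U_q$, which is $+\infty$ while $T_q=0$. To *refresh* $q$ in round $t$ means to set

$$U_q\leftarrow\widehat\mu_q+w_q+\sqrt{\lambda_t/T_q}.$$

The $B$-values are kept equal to

$$B_q\triangleq\begin{cases}U_q&\text{if }q\text{ is a leaf,}\\ \min\big\{U_q,\ \max_{q'\text{ child of }q}B_{q'}\big\}&\text{otherwise.}\end{cases}\tag{2}$$

> **Algorithm 1: round $t$ of HCT (Azar et al., 2014)**
>
> 1. If $t=t^+$, refresh all evaluated nodes.
> 2. Move from the root to a child with the largest $B$-value. Keep descending in this way while the current node $q$ is internal and $T_q\ge\lceil\lambda_t/w_q^2\rceil$. Call the final node $q_t$.
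> 3. Evaluate $x_t=x_{q_t}$, update $T_{q_t}$ and $\widehat\mu_{q_t}$, and refresh $q_t$.
> 4. If $q_t$ is a leaf and $T_{q_t}\ge\lceil\lambda_t/w_{q_t}^2\rceil$, add its children to the tree.

We write $T_q(t)$ and $U_q(t)$ for the values used in Line 2 of round $t$. Since counts are integers, the threshold test is equivalent to $T_qw_q^2\ge\lambda_t$. Hence the selected node $q=q_t$ and its parent $p$ satisfy

$$T_q(t)\,w_q^2<\lambda_t\qquad\text{and, unless }p\text{ is the root,}\qquad T_p(t)\,w_p^2\ge\lambda_t.\tag{3}$$

The first inequality also holds when $q$ is a leaf, because then either $T_q(t)=0$ or $q$ failed the test of Line 4 at its previous evaluation.

### 3.2. Analysis by charging each node to its parent

The following is Theorem 2 of Shang et al. (2019), with $C^{1/(d+2)}$ in place of the larger factor $C$.

**Theorem 2** *Under Assumption 1, for every $n\ge2$ and $C>1$, HCT run with $(\nu,\rho)$ and $\delta=1/n$ satisfies*

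$$\mathbb E[R_n]\le\alpha\,(C\log n)^{1/(d+2)}\,n^{(d+1)/(d+2)},$$

*where $d=d(\nu,C,\rho)$ and $\alpha$ depends only on the inputs $K,\nu,\rho$ of the algorithm.*

The original statement calls $\alpha$ a numerical constant, but its proof also gives a value that depends on $K$, $\nu$, and $\rho$. Appendix A shows that all three dependences are necessary. Dividing by $n$ gives the guarantee on the simple regret.

**Corollary 3** *In the same setting, if $x(n)$ is drawn uniformly from $x_1,\dots,x_n$, then $\mathbb E[S_n]\le\alpha\,(C\log(n)/n)^{1/(d+2)}$.*

Until the last step of the proof, $\delta\in(0,1)$ is arbitrary. Let $\xi$ be the favorable event that, for every round $t$ and every node $q$ with $T_q(t)\ge1$,

$$0\le U_q(t)-f(x_q)-w_q\le2\sqrt{\lambda_t/T_q(t)}.\tag{4}$$

To bound its probability, we label each node by the round of its first evaluation. The size of the tree then plays no role.

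**Lemma 4** *We have $\mathbb P[\xi^c]\le\rho\delta^8/\nu$.*

**Proof** Fix integers $1\le j,k\le s$. Let $I_m$ indicate that $m$ is one of the first $k$ rounds, from round $j$ on, in which the node $q_j$ is selected. Let $Z_{j,k,s}\triangleq\sum_{m=j}^sI_m\varepsilon_m$.

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E[e^{\theta(X-\mathbb EX)}]\le e^{\theta^2/8}$ for any random variable $X\in[0,1]$ and any real $\theta$. Since $I_m$ is known before $r_m$ is drawn, conditioning round by round gives $\mathbb E[\exp(\theta Z_{j,k,s}-\theta^2\sum_mI_m/8)]\le1$. As $\sum_mI_m\le k$, Markov's inequality with $\theta=\pm4\sqrt{\lambda_s/k}$ yields

$$\mathbb P\Big[|Z_{j,k,s}|>\sqrt{k\lambda_s}\Big]\le2e^{-2\lambda_s}\le2\Big(\frac{c_1\delta}{s}\Big)^8=\frac{2\rho\delta^8}{3\nu s^8},$$

where we used $2c^2\ge8$. There are $s^2$ pairs $(j,k)$ for each $s$, and $\sum_ss^{-6}<3/2$. So with probability at least $1-\rho\delta^8/\nu$, none of these deviations occurs.

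In that case, take a node $q$ with $k\triangleq T_q(t)\ge1$. Let $j$ be the round of its first evaluation and $s\le t$ the round in which $U_q(t)$ was computed. Its $k$ evaluations took place in rounds $j,\dots,s$, so

$$U_q(t)-f(x_q)-w_q=Z_{j,k,s}/k+\sqrt{\lambda_s/k}\in\big[0,\,2\sqrt{\lambda_t/k}\,\big].\qquad\blacksquare$$

**Lemma 5** *On $\xi$, every node $q$ on the path of round $t$ with $T_q(t)\ge1$ satisfies*

$$\Delta_q\le w_q+2\sqrt{\lambda_t/T_q(t)}.$$

**Proof** By (4) and Assumption 1, every non-root node of the current tree that contains $x^\star$ has $U$-value at least $f^\star$. By (2) and induction from the leaf upward, these nodes also have $B$-value at least $f^\star$. One of them is a child of the root, so the first move of the path goes to a node with $B\ge f^\star$. By (2), moving to a child with the largest $B$-value cannot decrease $B$. Hence $U_q\ge B_q\ge f^\star$ along the path, and the upper bound in (4) concludes. $\blacksquare$

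We come to the key lemma. Let $N_q$ be the number of evaluations of $q$ in rounds $1,\dots,n$, so that $\sum_qN_q=n$ and $R_n=\sum_qN_q\Delta_q$. Set $\gamma\triangleq\nu+3/\rho$.

**Lemma 6** *On $\xi$, let $q$ be a node with $N_q\ge1$ and let $p$ be its parent. Then $N_q\Delta_q\le\gamma\lambda_n/w_p$. If $p$ is not the root, then also*

$$N_q\Delta_q\le\gamma N_pw_p\qquad\text{and}\qquad\Delta_p\le3w_p.$$

**Proof** Let $t\le n$ be the last round in which $q$ is selected, and let $T\triangleq T_q(t)=N_q-1$. Lemma 5 and the first half of (3) give

$$T\Delta_q\le Tw_q+2\sqrt{\lambda_tT}\le3\lambda_t/w_q,$$

which is also true when $T=0$. The last evaluation costs $\Delta_q\le1\le\nu\lambda_t/w_p$. Since $w_q=\rho w_p$, we get

$$N_q\Delta_q\le\gamma\lambda_t/w_p.$$

The first claim follows from $\lambda_t\le\lambda_n$. If $p$ is not the root, the second half of (3) gives $\lambda_t/w_p\le N_pw_p$, which proves the second claim. It also gives $\sqrt{\lambda_t/T_p(t)}\le w_p$, so Lemma 5 applied to $p$ proves the third. $\blacksquare$

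**Proof of Theorem 2**

**Step 1: Summing the charges.** Assume $\xi$, and let $\mathcal I$ be the set of non-root nodes with a child evaluated by round $n$. Grouping the nodes by parent, Lemma 6 gives

$$R_n\le K\gamma\Big(\frac{\lambda_n}{\nu}+\sum_{p\in\mathcal I}\min\Big\{N_pw_p,\ \frac{\lambda_n}{w_p}\Big\}\Big).$$

Fix $\eta>0$. The terms with $w_p\le\eta$ add up to at most $n\eta$. Every $p\in\mathcal I$ has $\Delta_p\le3w_p$, so by (1) the other terms add up to at most

$$\sum_{h:\,\nu\rho^h>\eta}\frac{C\nu^d\lambda_n}{(\nu\rho^h)^{d+1}}\le\frac{C\nu^d\lambda_n}{(1-\rho)\,\eta^{d+1}}.$$

Choosing $\eta$ to make the two bounds equal, we obtain on $\xi$

$$R_n\le K\gamma\left(\frac{\lambda_n}{\nu}+2\Big(\frac{C\nu^d\lambda_n}{1-\rho}\Big)^{\frac1{d+2}}n^{\frac{d+1}{d+2}}\right).\tag{5}$$

**Step 2: Taking the expectation.** For $\delta=1/n$ and $n\ge2$, we have $\lambda_n\le a\log n$ with $a\triangleq c^2(3+|\log_2c_1|)$. Since $R_n\le n$, Lemma 4 shows that $\xi^c$ contributes at most $n^{-7}/\nu\le(\log n)/\nu$ to $\mathbb E[R_n]$. Finally, $\log n\le(C\log n)^{1/(d+2)}n^{(d+1)/(d+2)}$, and $(\nu^da/(1-\rho))^{1/(d+2)}$ is a weighted geometric mean of $\nu$ and $\sqrt{a/(1-\rho)}$. The theorem therefore follows from (5) with

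$$\alpha\triangleq\frac{1+K\gamma a}{\nu}+2K\gamma\max\Big\{\nu,\sqrt{\frac a{1-\rho}}\Big\}.\qquad\blacksquare$$

**Remark 7 (high probability)** If $\nu\ge\rho$, the proof shows that (5) holds for all $n$ at once with probability at least $1-\delta$. If $\nu<\rho$, the same is true after adding $t_0$ to the bound, where $t_0$ is the smallest power of two with $t_0\ge\rho/\nu$. Indeed, all evaluated nodes are refreshed in round $t_0$. The union bound over $s\ge t_0$ thus gives (4) for all $t\ge t_0$, except with probability $\frac{2\rho\delta^8}{3\nu t_0}\sum_ss^{-5}\le\delta$. Lemma 6 then applies to every node last selected in a round $t\ge t_0$, and the other nodes cost less than $t_0$ in total.

## 4. Discussion

We derived the regret bound of HCT from the two sides of its threshold test (3). The first side limits what a node can cost. The second makes its parent near-optimal and lets it pay that cost. Both sides are read in the same round, so the time-varying factor $\lambda_t$ cancels. This is why the proof needs no sum of confidence widths, no Cauchy–Schwarz inequality, and no comparison between visiting times.

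We did not optimize $\alpha$. Up to a numerical factor, the leading term of (5) is the one displayed in Appendix A.5 of Shang et al. (2019), with the larger prefactor $K(\nu+3/\rho)$ in place of $(K\rho^d)^{1/(d+2)}$. That display is computed without rounding the thresholds or the splitting depth, and with two children per node in the deep part. Bound (5) covers the rounded thresholds and every $K$.

Their results on the wrappers POO and GPO take a regret bound for the subroutine as input, and we do not revisit them. Our argument does not apply to HOO, which expands a node after a single evaluation and so leaves no budget to charge.

## Appendix A. Dependence of the constant on the inputs of HCT

**Proposition 8** *The bound $\mathbb E[R_n]\le\alpha C(\log n)^{1/(d+2)}n^{(d+1)/(d+2)}$ cannot hold in general with an $\alpha$ that depends on only two of $K$, $\nu$, and $\rho$.*

**Proof** Let $\mathcal X=\{1,\dots,K\}^{\mathbb N}$, where a cell of depth $h$ fixes the first $h$ letters. Take noiseless rewards, a fixed tie-breaking rule, and $C=2$. For each $n\ge2$, we vary one parameter and obtain an instance with $d\le1/2$ and $R_n\ge\lfloor n/2\rfloor$. This suffices, because the claimed bound is then at most $2\alpha n(\log(n)/n)^{2/5}=o(n)$.

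For the first two cases, let $\nu=1$ and $\rho\le1/4$. Set $f(x)\triangleq1-\rho^{k(x)}$, where $k(x)\in\{0,1,\dots,\infty\}$ is the length of the common prefix of $x$ and a fixed $x^\star$. Assumption 1 holds. On a cell of depth $h$ that misses $x^\star$, we have $f^\star-f\ge\rho^{h-1}>3\rho^h$, so $d=0$. Moreover, $f$ vanishes on all cells of depth one except one.

*Dependence on $K$.* Take $\rho=1/4$ and $K=n$. A child of the root has an infinite $B$-value exactly when it has not been evaluated. So each child is evaluated once, and $R_n\ge n-1$.

*Dependence on $\rho$.* Take $K=2$ and let $\rho\to0$ with $n$ fixed. Then $\lambda_1\to\infty$ and $\lambda_n/\lambda_1\to1$. For small enough $\rho$, no leaf is expanded, and whenever the two children of the root have different counts, the less evaluated one has the larger $U$-value. Thus $R_n\ge\lfloor n/2\rfloor$.

*Dependence on $\nu$.* Take $K=2$, $\rho=1/4$, and $\nu=4^n$. Run HCT for $n$ rounds with all rewards equal to zero. One of the $2^n$ cells of depth $n$ contains no evaluated point, and we let $f$ be its indicator. The run on $f$ is identical, so $R_n=n$. Assumption 1 holds because $\nu\rho^h\ge1$ for $h\le n$ and $f$ is constant on that cell. Finally, $\mathcal N_h\le2^h=\rho^{-h/2}$ gives $d\le1/2$. $\blacksquare$
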